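# Nearly Sharp Latent-Dimension Bounds for Learning the Stability of Steady States in Affinely Parameterized Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-solution neural network (PSNN) of Zhang, Cloninger, Li, and Tian predicts the linear stability of a steady state from the sign of an inner product of $N$ parameter features and $N$ state features. We bound the worst-case value of $N$ over systems of $n$ ordinary differential equations that are affine in $m$ parameters ranging over a cube and whose Jacobians have norm at most one. Let $m$ be fixed. If labels are required only where the spectral abscissa has modulus at least a fixed $\gamma\le 1/36$, then for large $n$ the least $N$ lies between constant multiples of $(n/\ln n)^m$ and $n^m$. If labels are required only where the Jacobian is at distance at least $\gamma$ from every matrix with an imaginary eigenvalue, then for small $\gamma$ and $n\ge1/\gamma$ it lies between constant multiples of $(\gamma\ln(1/\gamma))^{-m}$ and $\gamma^{-m}$. In the latter case, tabulating the phase diagram on a grid is nearly optimal. The lower bounds hold for subnetworks of any size and come from explicit cubic systems with exponentially many steady states. Their proof uses a higher-moment form of Forster's sign-rank inequality. On these systems the original inequality gives only half of the correct exponent.

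## 1. Introduction

We study how many features an inner-product network needs in order to classify the steady states of a parameterized system of ordinary differential equations (ODEs)

$$\frac{dU}{dt}=\mathcal G(U,\Theta)=g_0(U)+\sum_{i=1}^m\theta_i\,g_i(U),\qquad U\in\mathbb R^n,\quad \Theta=(\theta_1,\dots,\theta_m). \tag{1.1}$$

Parameters enter in this affine way in mass-action kinetics, in Lotka–Volterra models, and in the Gray–Scott model.

Zhang, Cloninger, Li, and Tian [16] proposed to learn steady states with a parameter network $\Psi(\Theta)\in\mathbb R^N$ and a solution network $\Xi(U)\in\mathbb R^N$, coupled only through their inner product. One such pair locates the steady states. A second pair declares a steady state stable or unstable according to the sign of $\Psi(\Theta)\cdot\Xi(U)$. We call $N$ the *latent dimension*. For a fixed target function with Hölder smoothness $s$ in $U$, where $\lfloor s\rfloor>n$, their approximation theorem gives $L^2$ error $\epsilon$ with $N=O(\epsilon^{-2n/(\lfloor s\rfloor-n)})$ and a constant that depends on the target. Their Gray–Scott experiments use $N=8$. This leaves open how small $N$ could be made for larger systems by better targets, subnetworks, or training.

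Lower bounds for related architectures, such as DeepONets, are usually derived from eigenvalue tails [9]. Such bounds concern the approximation of a prescribed function, and they do not apply when only its sign is used. The relevant quantity is then the *sign-rank*, the least rank of a real matrix with prescribed signs. The main tools for bounding it from below are the VC dimension, monochromatic rectangles, Forster's spectral inequality [5], and equivariant topology; see [6, 8]. For diagonal Jacobians the stability region is an intersection of half-spaces, and the sign-rank of intersections is studied in [3, 13]. We know of no earlier two-sided estimates for the stability problem.

**Overview of the results.** We let $\Theta$ range over $(-1,1)^m$ and choose the time unit so that the Jacobian has norm at most one.

(1) *A fixed spectral margin.* Suppose that only steady states whose spectral abscissa has modulus at least $\gamma\le1/36$ must be labeled. For $n\ge 8m$, the worst-case latent dimension satisfies
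$$\left(\frac{c\,n}{m\ln(n/m)}\right)^m\le N\le\left(\frac{C_\gamma\, n}{m}\right)^m .$$
It is at least $2^{m/2}$ already for $n=8m$.

(2) *A robust margin.* Suppose that a label is required only when no perturbation of the Jacobian of norm less than $\gamma$ puts an eigenvalue on the imaginary axis. For fixed $m$ and $n\ge1/\gamma$, the worst-case latent dimension is $\gamma^{-m+o(1)}$ as $\gamma\to0$. A lookup table attains this exponent.

(3) *A moment inequality for sign-rank.* Our examples contain a sign matrix with $h^m$ rows and VC dimension at most $mh$. Forster's inequality bounds its sign-rank below by $h^{m/2}$. We prove the bound $(h/(e^2\ln h))^m$, which is what makes the exponents in (1) and (2) sharp.

(4) *The source of the cost.* Detecting steady states by thresholding the residual needs only $\binom{m+2}{2}$ features. A network that receives $U$ and $\Theta$ together labels all test pairs in our examples with $O(n)$ weights. The large dimension is therefore caused by passing the stability decision through an inner product.

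Section 2 gives the definitions and two model systems. Section 3 states and proves the bounds. Section 4 discusses their consequences for the PSNN, and section 5 lists what remains open.

## 2. Stability Networks and Two Model Systems

### 2.1. Problem formulation and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $J(U,\Theta)=\partial_U\mathcal G(U,\Theta)$. A system (1.1) is *admissible* if it satisfies the following conditions.

- **(A1)** The solution space $D\subset\mathbb R^n$ is a bounded open box, and the parameter space is $\Omega=(-1,1)^m$.
- **(A2)** Each $g_i$ belongs to $C^1(\overline D;\mathbb R^n)$, and $\mathcal G(\cdot,\Theta)$ has finitely many zeros in $D$ for each $\Theta\in\Omega$.
- **(A3)** $\|J(U,\Theta)\|\le1$ on $\overline D\times\overline\Omega$.

Condition (A3) only fixes the unit of time. A *steady pair* is a zero of $\mathcal G$ in $D\times\Omega$. Steady states with the same parameter may differ in stability, as they do in the Gray–Scott model.

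The linear part of the affine map $J(U,\cdot)$ sends $\Delta$ to $\frac12(J(U,\Delta)-J(U,-\Delta))$. Hence (A3) implies
$$\|J(U,\Theta)-J(U,\Theta')\|\le|\Theta-\Theta'|_\infty. \tag{2.1}$$

### 2.2. Stability margins and the latent dimension

For a real square matrix $J$ with eigenvalues $\lambda_j$, set
$$\alpha(J)=\max_j\operatorname{Re}\lambda_j,\qquad \beta(J)=\min_{\omega\in\mathbb R}s_{\min}(\mathrm i\omega I-J),$$
where $s_{\min}$ is the least singular value. We call $J$ *stable* if $\alpha(J)<0$ and *unstable* if $\alpha(J)>0$. Its *spectral margin* is $|\alpha(J)|$. Its *robust margin* is $\beta(J)$, the distance from $J$ to the complex matrices with an eigenvalue on the imaginary axis [15].

Both margins are continuous, and $\beta\le|\alpha|$. The robust margin of a direct sum is the minimum over the summands. For a normal matrix it equals $\min_j|\operatorname{Re}\lambda_j|$. A similarity transformation changes it by at most a factor equal to the condition number of the transformation.

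Maps $\Psi:\Omega\to\mathbb R^N$ and $\Xi:D\to\mathbb R^N$ *label $(U,\Theta)$ correctly* if
$$\alpha(J(U,\Theta))\;\Psi(\Theta)\cdot\Xi(U)<0 .$$
This is the decision rule of [16, section 2.5].

**Definition 2.1.** Let $N_{\rm sp}(m,n,\gamma)$ be the least $N$ such that, for every admissible system, some ReLU networks $\Psi,\Xi$ with values in $\mathbb R^N$ label correctly all steady pairs of spectral margin at least $\gamma$. Define $N_{\rm rb}(m,n,\gamma)$ in the same way with the robust margin.

The networks may depend on the system and may have any size. Since $\beta\le|\alpha|$, we have $N_{\rm rb}\le N_{\rm sp}$.

### 2.3. The model systems

Fix integers $m\ge1$ and $h\ge2$, put $\ell=mh$, and let $n\ge4\ell$. The index $i$ is read modulo $m$. Define a uniform parameter grid by
$$t_a=-1+\frac{2a-1}{h}\quad(1\le a\le h),\qquad \Theta_x=(t_{x_1},\dots,t_{x_m})\quad\text{for }x\in X=\{1,\dots,h\}^m .$$
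The state is $U=(w,z)$, with $w=(w_{ia})\in\mathbb R^{m\times h}$ and $z\in\mathbb R^{n-\ell}$. Both systems have the form
$$\dot w_{ia}=\tfrac1{16}\,(w_{ia}-w_{ia}^3),\qquad \dot z=\bigl(A(w,\Theta)\oplus(-\tfrac18I)\bigr)z-z^3 . \tag{2.2}$$
The cube is taken componentwise. The matrix $A$ is affine in $(w,\Theta)$ and has order at most $3\ell$, and the block $-\frac18I$ fills the remaining coordinates.

Each $w_{ia}$ is a bistable switch. For $w\in\{\pm1\}^{m\times h}$, the point $U_w=(w,0)$ is a steady state for every $\Theta$. We choose $A$ so that its stability at $\Theta_x$ is governed by
$$\chi_w(x)=\prod_{i=1}^m w_{i,x_i}.$$

**System I (two feedback loops).** Let $p_i(\theta)=\sum_{j=0}^{h-1}c_{ij}(w)\theta^j$ be the polynomial with $p_i(t_a)=w_{ia}$ for all $a$. Its coefficients are linear in $w$. For each $i$, form a stage with vertices $y_{i,0},\dots,y_{i,h-1}$ and $y'_{i,1},\dots,y'_{i,h}$ and the following weighted edges:

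- $y_{i,j-1}\to y_{i,j}$ of weight $\theta_i$, for $1\le j\le h-1$;
- $y_{i,j}\to y'_{i,j+1}$ of weight $6^{-h}c_{ij}(w)$, for $0\le j\le h-1$;
- $y'_{i,j}\to y'_{i,j+1}$ of weight $1$, for $1\le j\le h-1$.

Identify $y'_{i,h}$ with $y_{i+1,0}$, which closes the stages into a loop. At $y_{1,0}$ attach another directed cycle of length $\ell$, with $\ell-1$ new vertices and all weights equal to $1/6$. The graph has $d=m(2h-1)+\ell-1\le3\ell$ vertices. With $W$ its weighted adjacency matrix, set
$$A=\tfrac13\bigl(W-\tfrac1{12}I\bigr). \tag{2.3}$$
Encoding a polynomial in a determinant by such a graph is an idea of Valiant [14].

**System II (activators and inhibitors).** Define $B=B(w,\Theta):\mathbb R^\ell\to\mathbb R^\ell\times\mathbb R^m$ by
$$Bv=\Bigl(\bigl((\theta_i-t_a)v_{ia}\bigr)_{i,a},\ \ \Bigl(h^{-1/2}\sum_{a=1}^h(v_{i+1,a}-w_{ia}v_{ia})\Bigr)_{i}\Bigr).$$
With $\tau=1/(16\ell)$, set
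$$A=\frac16\begin{pmatrix}\tau I&-B^T\\ B&-3\tau I\end{pmatrix}. \tag{2.4}$$
This matrix has order $2\ell+m\le3\ell$. A weakly growing mode is stabilized when $B$ couples it strongly enough to a damped mode. A similar two-mode mechanism produces the classical bubbles of instability [10].

## 3. Bounds on the Latent Dimension

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge1$.*

*(1) If $0<\gamma\le1/36$ and $n\ge8m$, then*
$$\max\left\{2^{m/2},\Bigl(\frac{c\,n}{m\ln(n/m)}\Bigr)^m\right\}\le N_{\rm sp}(m,n,\gamma)\le\Bigl(\frac{C\ln(1/\gamma)}{\gamma}\cdot\frac nm\Bigr)^m .$$

*(2) If $0<\gamma\le1/(400m)$ and $n\ge1/\gamma$, then*
$$\max\left\{2^{m/2},\Bigl(\frac{c}{m\gamma\ln(1/(m\gamma))}\Bigr)^m\right\}\le N_{\rm rb}(m,n,\gamma)\le\min\Bigl\{1+\frac1\gamma,\ \frac{C\ln n}{m\gamma}\Bigr\}^m .$$

*(3) For all $n\ge1$ and $0<\gamma\le1$, we have $N_{\rm sp}(m,n,\gamma)\le\binom{m+k}{m}$ for an integer $k\le Cn^2\ln(2n)\ln(2/\gamma)$.*

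*The lower bounds hold for arbitrary maps $\Psi,\Xi$. The networks in the upper bounds label correctly every pair $(U,\Theta)$ with the required margin, steady or not.*

Part (3) shows that some growth condition on $n$ is needed in part (2). For fixed $m$, the rate $\gamma^{-m+o(1)}$ is possible only if $n\ge\gamma^{-1/2+o(1)}$.

The argument has three steps. We first bound the sign-rank of a family of sign patterns in terms of its moments. We then show that Systems I and II realize the patterns $\chi_w$ with the stated margins. Finally, we construct polynomial stability tests for the upper bounds.

We use two published results.

**Lemma 3.2 (Forster [5]).** *Let $u_1,\dots,u_M\in\mathbb R^N$ with $M\ge N$, and suppose that any $N$ of them are linearly independent. There is an invertible matrix $T$ such that the unit vectors $\hat u_x=Tu_x/|Tu_x|$ satisfy $\sum_x\hat u_x\hat u_x^T=(M/N)I$.*

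**Lemma 3.3 (Bonami [2]; see [12, Theorem 9.21]).** *If $f$ is a real polynomial of degree at most $m$ in independent uniform signs and $q\ge2$, then $(\mathbb E|f|^q)^{2/q}\le(q-1)^m\,\mathbb Ef^2$.*

The next lemma is the main tool, and its case $q=2$ is Forster's inequality. Its proof moves a projection onto a random sign vector, a device also used in $\ell^1$ row sampling [4]. We have not seen the resulting sign-rank bound for $q>2$ elsewhere.

**Lemma 3.4 (Moment inequality).** *Let $Y$ be a set of $M\ge1$ points and let $\chi:Y\to\{\pm1\}$ be a random function. Suppose that $q\ge2$, $\kappa\ge1$, and*
$$\Bigl(\mathbb E\Bigl|\sum_{x\in Y}a_x\chi(x)\Bigr|^q\Bigr)^{2/q}\le\kappa\sum_{x\in Y}a_x^2\qquad\text{for all }a\in\mathbb R^Y. \tag{3.1}$$
*If there are vectors $u_x,v_\chi\in\mathbb R^N$ with $\chi(x)\,u_x\cdot v_\chi>0$ for all $x$ and all possible $\chi$, then*
$$N\ge(M/\kappa)^{q/(q+2)}.$$

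*Proof.* We may assume $N\le M$. There are finitely many strict inequalities, so we may perturb the $u_x$ until Lemma 3.2 applies. Replacing $u_x$ by $\hat u_x$ and $v_\chi$ by $T^{-T}v_\chi$ preserves all signs.

The matrix $P_{xy}=(N/M)\,\hat u_x\cdot\hat u_y$ is then the orthogonal projection of $\mathbb R^Y$ onto $V=\{x\mapsto\hat u_x\cdot v:\ v\in\mathbb R^N\}$. In particular,
$$|P_{xy}|\le\frac NM,\qquad\sum_yP_{xy}^2=P_{xx}=\frac NM. \tag{3.2}$$

For each possible $\chi$, choose $g\in V$ with sign pattern $\chi$ and $\sum_x|g(x)|=1$. From $g=Pg$ and (3.2) we get $|g(x)|\le N/M$ for all $x$. Since $P$ is symmetric,
$$1=\sum_xg(x)\chi(x)=\sum_xg(x)\,(P\chi)(x)\le\sum_x|g(x)|\,|(P\chi)(x)| .$$
Jensen's inequality for the probability vector $|g|$ gives
$$1\le\sum_x|g(x)|\,|(P\chi)(x)|^q\le\frac NM\sum_x|(P\chi)(x)|^q .$$
The matrix $P$ does not depend on $\chi$. We take expectations and apply (3.1) to each row of $P$. By (3.2), this yields $1\le N(\kappa N/M)^{q/2}$, which is the claim. ∎

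We turn to the model systems.

**Lemma 3.5.** *The matrix (2.3) satisfies $\|A\|\le3/4$ on $[-2,2]^\ell\times\overline\Omega$. For $w\in\{\pm1\}^\ell$ and $\Theta=\Theta_x$, we have $\alpha(A)=-1/36$ if $\chi_w(x)=-1$, and $\alpha(A)\ge1/36$ if $\chi_w(x)=1$.*

*Proof.* Consider the Lagrange polynomial $\prod_{b\ne a}(\theta-t_b)/(t_a-t_b)$. The absolute values of its coefficients sum to at most
$$\frac{2^{h-1}}{(2/h)^{h-1}(a-1)!\,(h-a)!}.$$
The sum of these bounds over $a$ is $2^{h-1}h^h/h!\le(2e)^h/2\le6^h/2$. Thus $|c_{ij}(w)|\le6^h$ on $[-2,2]^\ell$, and every edge weight has modulus at most one.

Apart from the attached cycle, each vertex has at most two incoming and two outgoing edges. All absolute row and column sums of $W$ are therefore at most $13/6$. It follows that $\|W\|\le13/6$ and $\|A\|\le3/4$.

Each path through stage $i$ has length $h$, and the weights of these paths add up to $6^{-h}p_i(\theta_i)$. Hence every directed cycle has length $\ell$ and passes through $y_{1,0}$. No two cycles are disjoint, so the permutation expansion of the determinant gives
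$$\det(\lambda I-W)=\lambda^{d-\ell}\Bigl(\lambda^\ell-6^{-\ell}\Bigl(1+\prod_{i=1}^mp_i(\theta_i)\Bigr)\Bigr).$$
At $\Theta_x$ the product equals $\chi_w(x)$. If it is $-1$, then $W$ is nilpotent. If it is $1$, then $W$ has the eigenvalue $2^{1/\ell}/6\ge1/6$. Both assertions now follow from (2.3). ∎

System I is far from normal and relies on a cancellation between its two loops. System II has a smaller margin, but its margin is robust.

**Lemma 3.6.** *The matrix (2.4) satisfies $\|A\|\le3/4$ on $[-2,2]^\ell\times\overline\Omega$. For $w\in\{\pm1\}^\ell$ and $\Theta=\Theta_x$, we have $\beta(A)\ge1/(200\ell)$, and $A$ is stable if and only if $\chi_w(x)=-1$.*

*Proof.* The two blocks of $B$ have norms at most $2$ and $3$. Therefore $\|A\|\le(\sqrt{13}+3\tau)/6<3/4$.

*Singular values of $B$.* Fix $w$ and $x$. Given $v\in\mathbb R^\ell$, define vectors $\xi,\rho,r\in\mathbb R^m$ by
$$\xi_i=v_{i,x_i},\qquad\rho_i=\sum_{a\ne x_i}|v_{ia}|,\qquad r_i=\xi_{i+1}-w_{i,x_i}\xi_i .$$
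We have $\sum_{a\ne x_i}(t_{x_i}-t_a)^{-2}\le(h/2)^2\pi^2/3\le h^2$. The Cauchy–Schwarz inequality, applied with the first block of $Bv$, gives $|\rho|\le h|Bv|$.

Let $\delta\in\mathbb R^m$ be the second block of $Bv$. Then $|r_i|\le\sqrt h\,|\delta_i|+\rho_i+\rho_{i+1}$, and so $|r|\le3h|Bv|$.

Suppose that $\chi_w(x)=-1$ or that $\xi_1=0$. We claim that $|\xi_i|\le\sum_j|r_j|$ for every $i$. In the first case, follow the recursion $\xi_{j+1}=w_{j,x_j}\xi_j+r_j$ once around the loop, starting at $i$. In the second case, follow it from $1$ to $i$. Consequently $|\xi|\le m|r|$, and
$$|v|\le|\xi|+|\rho|\le4\ell\,|Bv|. \tag{3.3}$$

If $\chi_w(x)=-1$, this shows that all $\ell$ singular values of $B$ are at least $1/(4\ell)=4\tau$. If $\chi_w(x)=1$, then $B$ annihilates the vector with $v_{i,x_i}=\prod_{j<i}w_{j,x_j}$ and all other entries zero. In that case (3.3) holds on a hyperplane, so by the Courant–Fischer theorem the other $\ell-1$ singular values are at least $4\tau$.

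*Margin of $A$.* By the singular value decomposition, $6A$ is orthogonally similar to the direct sum of $-3\tau I_m$ and the blocks
$$A_s=\begin{pmatrix}\tau&-s\\ s&-3\tau\end{pmatrix},$$
where $s$ runs over the singular values of $B$. The block with $s=0$ is unstable and has robust margin $\tau$. For $s\ge4\tau$, a rotation through $\pi/4$ transforms $A_s$ into
$$-\tau I+\begin{pmatrix}0&-(s-2\tau)\\ s+2\tau&0\end{pmatrix}.$$
A diagonal similarity with condition number $\sqrt{(s+2\tau)/(s-2\tau)}\le\sqrt3$ makes the second term skew-symmetric. Thus $A_s$ is stable and $\beta(A_s)\ge\tau/\sqrt3$. Altogether, $\beta(A)\ge\tau/(6\sqrt3)\ge1/(200\ell)$. ∎

**Theorem 3.7.** *Let $m\ge1$, $h\ge2$, and $n\ge4mh$. On a suitable box $D$, Systems I and II are admissible polynomial systems of degree three. Every steady pair $(U_w,\Theta_x)$ has spectral margin at least $1/36$ in System I, and robust margin at least $1/(200mh)$ in System II.*

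*For either system, let $\Psi,\Xi$ be arbitrary maps into $\mathbb R^N$, $N\ge1$. Let $\eta$ be the fraction of grid parameters $\Theta_x$ at which all the states $U_w$ are labeled correctly. Then*
$$N\ge\eta\Bigl(\frac{h}{e^2\ln h}\Bigr)^m\qquad\text{and}\qquad N\ge(\eta h^m)^{1/2}. \tag{3.4}$$

*Proof.* On $\{z=0\}$ the Jacobian of (2.2) is the direct sum of $\operatorname{diag}((1-3w_{ia}^2)/16)$, $A$, and $-\frac18I$. For $w\in[-2,2]^\ell$ its norm is at most $3/4$. By uniform continuity, (A3) holds on $D=(-2,2)^\ell\times(-\epsilon,\epsilon)^{n-\ell}$ for small $\epsilon>0$.

At a steady state, $w\in\{0,\pm1\}^\ell$ and each $z_j^3$ equals a linear function of $z$. For fixed $w$ and $\Theta$, every polynomial function on the solution set is therefore a combination of monomials in $z$ with all exponents at most two. These functions span a finite-dimensional space, so the solution set is finite. This proves (A2).

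At $U_w$ the Jacobian is, up to a permutation of coordinates, $A\oplus(-\frac18I)$. Lemmas 3.5 and 3.6 give the stated margins and show that $(U_w,\Theta_x)$ is stable exactly when $\chi_w(x)=-1$.

Let $Y\subset X$ index the $\eta h^m$ parameters at which all labels are correct. We may assume that $Y$ is nonempty. The vectors $u_x=\Psi(\Theta_x)$ and $v_w=-\Xi(U_w)$ satisfy $\chi_w(x)\,u_x\cdot v_w>0$ for $x\in Y$.

Choose $w$ uniformly at random. The $\chi_w(x)$, $x\in Y$, are distinct multilinear monomials of degree $m$ in $w$, and hence are orthonormal. Lemma 3.3 gives (3.1) with $\kappa=(q-1)^m$. By Lemma 3.4,
$$N\ge\Bigl(\eta\Bigl(\frac h{q-1}\Bigr)^m\Bigr)^{q/(q+2)}\qquad\text{for every }q\ge2.$$
The choice $q=2$ gives the second bound in (3.4). The first is trivial for $h=2$. For $h\ge3$, take $q=1+\ln h$. Then $\eta^{q/(q+2)}\ge\eta$ and $(h/\ln h)^{2/(q+2)}\le h^{2/(q+2)}\le e^2$, which gives the first bound. ∎

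The upper bounds rest on two polynomial tests. The second combines the classical use of pairwise sums of eigenvalues [7] with products of Newman's type [11], which were applied to sign representation in [1].

**Lemma 3.8.** *Let $b,\gamma\in(0,1]$, and consider real $n\times n$ matrices $J$ with $\|J\|\le1$. There are real polynomials $F_1,F_2$ in the entries of $J$, both negative when $\alpha(J)\ge\gamma$, with the following properties.*

*(1) $F_1(J)>0$ if $J$ is stable and $\beta(J)\ge b$, and $\deg F_1\le14\gamma^{-1}\ln(6\sqrt n/b)$.*

*(2) $F_2(J)>0$ if $J$ is stable, and $\deg F_2\le Cn^2\ln(2n)\ln(2/\gamma)$.*

*Proof.* (1) Put $t=\gamma^{-1}\ln(6\sqrt n/b)\ge1$ and $E=\sum_{j=0}^{\lceil6t\rceil}(tJ)^j/j!$. For $j>6t$ we have $t^j/j!\le(et/j)^j\le2^{-j}$. Hence $\|E-e^{tJ}\|\le1$.

Suppose that $J$ is stable and $\beta(J)\ge b$. Write $e^{tJ}$ as a Cauchy integral over the boundary of the left half-disc of radius $2$. The resolvent has norm at most $1/b$ on the diameter and at most $1$ on the arc. Therefore
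$$\|e^{tJ}\|\le\frac1{2\pi}\Bigl(\frac4b+2\pi\Bigr)\le\frac2b,$$
and the Frobenius norm of $E$ satisfies $\|E\|_F\le3\sqrt n/b$.

If instead $\alpha(J)\ge\gamma$, then $\|E\|_F\ge e^{\gamma t}-1\ge5\sqrt n/b$. We may thus take $F_1=16n/b^2-\|E\|_F^2$, whose degree is at most $2\lceil6t\rceil\le14t$.

(2) Put $K=n^2$, $r=\lceil\log_3(4K)\rceil$, $L=\lceil\log_2(1/\gamma)\rceil$, and
$$f_\pm(\mu)=\prod_{l=0}^L(\mu\pm2^{-l})^r .$$
If $\operatorname{Re}\mu<0$, then $|f_+(\mu)|<|f_-(\mu)|$. If $\mu\in[\gamma,1]$, then $2^{-l}\le\mu\le2^{1-l}$ for some $l\in\{0,\dots,L\}$, and so $|f_-(\mu)|\le3^{-r}|f_+(\mu)|$.

Let $\mu_{ij}=(\lambda_i+\lambda_j)/2$, where the $\lambda_i$ are the eigenvalues of $J$. Consider
$$Q(\zeta)=\prod_{i,j=1}^n\bigl(f_-(\mu_{ij})\,\zeta-f_+(\mu_{ij})\bigr)=\sum_{s=0}^Ka_s\zeta^{K-s}.$$
This polynomial is nonzero because $f_+$ and $f_-$ have no common root. Each $a_s$ is a real symmetric polynomial of degree at most $Kr(L+1)$ in the eigenvalues. It is therefore a real polynomial of at most that degree in the entries of $J$. Set
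$$F_2=a_0^2-\sum_{s=1}^K(2K)^{-2s}a_s^2 ,$$
which has the required degree.

If $J$ is stable, then $a_0\ne0$ and all roots of $Q$ lie in the unit disc. Thus $|a_s|\le K^s|a_0|$, and $F_2\ge\frac23a_0^2>0$.

Conversely, suppose that $F_2\ge0$. Then $|a_s|\le(2K)^s|a_0|$ for all $s$, and so $a_0\neq0$. For $|\zeta|\ge4K$ we have $\sum_{s\ge1}|a_s||\zeta|^{-s}<|a_0|$, so $Q$ has no root there. If $\alpha(J)\ge\gamma$, then, because $J$ is real, some $\mu_{ij}$ equals $\alpha(J)\in[\gamma,1]$. The corresponding root $f_+(\mu_{ij})/f_-(\mu_{ij})$ has modulus at least $3^r\ge4K$, a contradiction. ∎

*Proof of Theorem 3.1.* **Lower bounds.** In part (1), apply Theorem 3.7 to System I with $h=\lfloor n/(4m)\rfloor$. Then $h\ge2$ and $n/(6m)\le h\le n/m$.

In part (2), apply it to System II with $h=\lfloor1/(200m\gamma)\rfloor$. Then $h\ge2$ and $1/(300m\gamma)\le h\le1/(m\gamma)$. Moreover $4mh\le n$ and $1/(200mh)\ge\gamma$. In both cases, (3.4) with $\eta=1$ gives the stated bounds.

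**Upper bounds.** It suffices to construct continuous maps $\Psi,\Xi$ on $\overline\Omega$ and $\overline D$. Indeed, the pairs with margin at least $\gamma$ form a compact set, so sufficiently accurate uniform ReLU approximations give the same signs there.

Let $F$ be a polynomial of degree $k$ in the entries of a matrix. By (1.1), $F(J(U,\Theta))$ is a polynomial of degree at most $k$ in $\Theta$, with coefficients continuous in $U$. Taking the monomials as $\Psi$ and their coefficients as $\Xi$ represents it with
$$N=\binom{m+k}{m}\le\bigl(e(1+k/m)\bigr)^m. \tag{3.5}$$
The choice $F=F_2$ proves part (3).

For part (1), suppose that $\alpha(J)\le-\gamma$. For $|\omega|\le2$,
$$s_{\min}(\mathrm i\omega I-J)\ge\frac{|\det(\mathrm i\omega I-J)|}{3^{n-1}}\ge(\gamma/3)^n,$$
and for $|\omega|>2$ the left side exceeds $1$. We may therefore use $F_1$ with $b=(\gamma/3)^n$. Its degree is $O(n\gamma^{-1}\ln(1/\gamma))$, and (3.5) gives the claim.

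For part (2), recall that $\beta\le|\alpha|$ and use $F_1$ with $b=\gamma$. Since $n\ge1/\gamma\ge400m$, its degree is $O(\gamma^{-1}\ln n)$, and (3.5) gives $N\le(C\ln n/(m\gamma))^m$.

It remains to construct the lookup table. Divide $\overline\Omega$ into $(\lfloor1/\gamma\rfloor+1)^m$ equal cubes with centers $\Theta^j$. The open sets $\{|\Theta-\Theta^j|_\infty<\gamma\}$ cover $\overline\Omega$. Let $(\Psi_j)$ be a continuous partition of unity subordinate to this cover, and put $\Xi_j(U)=-\alpha(J(U,\Theta^j))$.

Suppose that $\beta(J(U,\Theta))\ge\gamma$ and $\Psi_j(\Theta)>0$. By (2.1), no eigenvalue meets the imaginary axis as the parameter moves along the segment from $\Theta$ to $\Theta^j$. Hence $\Xi_j(U)$ has the correct sign for every such $j$, and so does $\Psi(\Theta)\cdot\Xi(U)$. ∎

## 4. Consequences for the PSNN

### 4.1. Error rates

The experiments in [16] report the percentage of test parameters at which the stability prediction is wrong. Count a parameter as wrong when at least one of its steady states is mislabeled. For either model system, Theorem 3.7 shows that the error rate on the grid $\{\Theta_x\}$ is at least
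$$1-N\Bigl(\frac{e^2\ln h}{h}\Bigr)^m .$$
For fixed $m$ and $N=o((h/\ln h)^m)$, this tends to $100\%$, even if the steady states are located exactly.

In System II the errors are not confined to the grid. By (2.1), the true labels are unchanged when the grid is shifted by any $\Delta$ with $|\Delta|_\infty<1/(200mh)$. The proof of (3.4) applies to every shifted grid. Averaging over $\Delta$ gives the same error rate, for measurable $\Psi$, on a set that occupies the fraction $(200m)^{-m}$ of $\Omega$. This fraction does not depend on $h$.

An increasing output activation followed by a threshold lowers the bounds on $N$ by at most one, since the threshold can be absorbed in a constant feature. This covers the scaled sigmoid of [16].

### 4.2. Locating versus classifying

For any system (1.1), the squared residual $|\mathcal G(U,\Theta)|^2$ is a quadratic polynomial in $\Theta$. The test $|\mathcal G|<\epsilon$ can therefore be read from the sign of an inner product of $\binom{m+2}{2}$ continuous features, for every $n$ and every $\epsilon>0$.

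Stability can require $2^{m/2}$ features with only $n=8m$ equations. The authors of [16] suggest merging their solution and stability targets. Any merged PSNN from which stability is read by a threshold inherits this larger cost.

### 4.3. Networks with joint inputs

For $w\in\{\pm1\}^\ell$ and $\Theta=\Theta_x$, the sum
$$S=\sum_{i,a}\max\{0,\,-w_{ia}-h|\theta_i-t_a|\}$$
counts the indices $i$ with $w_{i,x_i}=-1$. Hence $\chi_w(x)=(-1)^S$. On $\{0,\dots,m\}$, the function $(-1)^S$ agrees with a piecewise linear function of $S$ with $m$ pieces.

A ReLU network with input $(U,\Theta)$, constant depth, and $O(mh)=O(n)$ nonzero weights therefore labels every pair $(U_w,\Theta_x)$ correctly. On the same pairs, a PSNN needs latent dimension at least $(h/(e^2\ln h))^m$.

## 5. Conclusion

For admissible systems with a fixed number $m$ of parameters, we have found the exponent of the worst-case latent dimension of a stability PSNN in two regimes. It is $n^{m-o(1)}$ at a fixed spectral margin $\gamma\le1/36$. It is $\gamma^{-m+o(1)}$ at a robust margin $\gamma\to0$ when $n\ge1/\gamma$. No choice of target function, subnetworks, or training can improve these exponents.

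Several questions remain. We have not closed the gaps of order $(\ln n)^m$ and $(\ln(1/\gamma))^m$. For the robust margin, the least number of equations that forces the exponent $m$ lies between $\gamma^{-1/2+o(1)}$ and $O(1/\gamma)$, and we do not know its order. Our examples have exponentially many steady states, and the lower bounds concern labeling all the states $U_w$ of a parameter correctly. They do not estimate the error on one randomly chosen steady state, and particular models may need far fewer features.
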